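# ON DEFENDING ABSORBING GAMES WITH ONE RANDOMIZED COUNTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what kind of machine a player needs in an infinite tournament when some moves cannot be undone and the opponent's strategy cannot be identified. Finite automata are known to be inadequate, and the standard nearly optimal strategies use infinitely many different probabilities. We show that a randomized counter machine, with fixed probabilities, no clock, and one counter hidden from the opponent, comes within any ε > 0 of the value of every finite zero-sum absorbing game. The same holds for every finite stochastic game whose discounted values converge at a linear rate. We deduce that every finite two-person nonzero-sum absorbing game has an ε-equilibrium in such machines. Some restriction on the game is necessary: we give a game with two nonabsorbing positions and positive value in which no randomized pushdown machine guarantees more than zero.

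## 1. INTRODUCTION

Suppose X and Y play an infinite tournament of the Prisoner's Dilemma. X receives 3 for mutual cooperation, 1 for mutual defection, 5 for defecting alone and 0 for cooperating alone, and he wants a large long-run average. He knows just one thing about his opponent. As long as X cooperates Y may do anything at all, but X's first defection settles the matter. If Y is cooperating in that round he takes offense and defects ever after. If Y is defecting he is chastened and starts afresh with TIT FOR TAT. Figure 1 gives the payoffs to X, with a star marking the best average available once the matter is settled.

| | Y plays C | Y plays D |
|---|---|---|
| **X plays C** | 3 | 0 |
| **X plays D** | 1\* | 3\* |

Figure 1

By defecting independently with probability 2/5, Y holds X to 9/5. How much machinery does X need to be sure of nearly this amount?

Swart and Richards [SWAR86] modeled tournament strategies by finite-state machines, counter machines and Turing machines. They proposed to identify the opponent and then defend against him, and they asked which kind of machine the defense requires. They also pointed out two obstacles to identification: the candidates may be uncountable, and a test move may be irreversible. Both obstacles are present here, so X needs a single defense which is good against the whole family.

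Their counter strategy TOT TIT FOR TAT suggests keeping an exact tally of Y's conduct and defecting, perhaps with some small fixed probability, when the tally is bad. This fails because Y can keep the same tally. He cooperates whenever X might defect and defects at all other times, and X averages at most 1. The remedy turns out to be careless counting.

**NOISY TOT:** Keep a secret counter, initially zero. After each round decrease it with probability 1/3 (unless it is zero), and increase it with probability slightly above or slightly below 1/3, according as Y behaved well or badly. When the counter is zero, risk the irreversible move with a small fixed probability.

Figure 1 is a variant of the Big Match of Gillette [GILL57]. Blackwell and Ferguson [BLAC68] solved that game, Kohlberg [KOHL74] solved all absorbing games, and Mertens and Neyman [MERT81] solved all finite stochastic games. Finite automata are worthless in the Big Match ([AMIT89]; see [HANS23]), and there has been a long search for the least that must be added to them. Hansen, Ibsen-Jensen and Koucký [HANS16] use very slowly growing space. Hansen, Ibsen-Jensen and Neyman use a clock and one bit for the Big Match [HANS23], a clock and two bits for absorbing games [HANS21], and O(log n) memory states over n rounds for stochastic games [HANS25].

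Each of these strategies consults an infinite table of probabilities, indexed by the time or by the contents of the memory. A counter machine has no such table, since it can only ask whether its counter is zero. Our economy is therefore in the mechanism, not in the number of memory states reached.

We consider the following problems.

1) Find a nearly optimal defense which is a counter machine.
2) Decide whether a counter, or at least a stack, is enough for every finite stochastic game.
3) In a nonzero-sum game, find two counter machines which are nearly optimal against each other.

Sections 3 and 4 solve the first problem for a class containing all absorbing games. Section 5 answers the second in the negative. Section 6 solves the third for two-person absorbing games. Throughout, the machines are randomized and their memories are private.

## 2. TERMINOLOGY

A (finite, zero-sum) *stochastic game* has finitely many *positions*, with finitely many moves for each player in each position. If X plays $i$ and Y simultaneously plays $j$ in position $z$, then X receives $g(z,i,j)$ and the next position is $z'$ with probability $p(z'\mid z,i,j)$. Both players see all positions and past moves. We scale the payoffs to lie in $[0,1]$, and we extend functions of moves linearly to mixed moves. A tournament against an incompletely specified finite-state strategy is such a game, the positions being the states of the strategy.

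The *graph* of the game has an edge from $z$ to $z'$ when some pair of moves leads from $z$ to $z'$ with positive probability. A position is *absorbing* if it cannot be left. An *absorbing game* has only one nonabsorbing position.

For a function $f$ of the position, put
$$\Delta f(z,i,j)=\sum_{z'}p(z'\mid z,i,j)f(z')-f(z).$$
Let $v_\lambda(z)$ be the value when round $t$ has weight $\lambda(1-\lambda)^{t-1}$. Shapley [SHAP53] showed that
$$v_\lambda(z)=\max_x\min_j\Big[g(z,x,j)+\tfrac{1-\lambda}{\lambda}\,\Delta v_\lambda(z,x,j)\Big],\tag{1}$$
where $x$ ranges over mixed moves. The limit $v=\lim_{\lambda\to0}v_\lambda$ exists [BEWL76] and is called the *value*. For each $\varepsilon>0$, Y has a strategy which holds X's expected average below $v+\varepsilon$ in all sufficiently long tournaments [MERT81].

Let $g_t$ be the payoff in round $t$. A defense *guarantees* $c$ if there is a constant $C$ such that, against every strategy of Y,
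$$E\sum_{t\le n}g_t\ge cn-C\ \text{ for all } n,\qquad\text{and}\qquad E\,\liminf_{n\to\infty}\frac1n\sum_{t\le n}g_t\ge c .$$
It is *ε-optimal* if it guarantees $v(z_1)-\varepsilon$, where $z_1$ is the initial position.

A *randomized pushdown machine* has finitely many control states and stack symbols. Its stack initially holds just a bottom marker, which is never removed. Its *head* is the pair (control state, top symbol). A *step* changes the control state and replaces the top symbol by a word of length at most two, with probabilities depending on the head.

Some control states are *playing states*. In these the machine first throws a finite die, whose odds depend on the head and whose result fixes its move. The ensuing step may also depend on the die, the opponent's move and the new position. The next playing state must always be reached with probability one.

The machine is *real-time* if all its states are playing states. It is a *randomized counter machine* if it has only one stack symbol besides the marker. The opponent knows the description of the machine, but he does not see its control state, stack or dice.

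## 3. SAMPLING WITH A COUNTER

We first study NOISY TOT apart from any game. Fix $0<\theta\le 1/4$ and put $\eta=\theta^4/1024$. The machine reads numbers $a_1,a_2,\dots$ in $[-1,1]$, starting with its counter at zero. Round $t$ has two parts.

*Fire.* If the counter is zero then with probability $\eta$ the machine fires, before seeing $a_t$.

*Count.* If it has not fired, it adds $+1$, $0$ or $-1$ to the counter with probabilities
$$p=\frac{1+\theta a_t}{3},\qquad m=\frac{1-\theta a_t}{3},\qquad q=\frac13 .$$
An attempt to decrease a zero counter has no effect.

Let $\tau$ be the first round in which the machine fires. We show that nobody who must choose the sequence without seeing the counter can lure the machine into firing mainly on positive terms.

**Theorem 1.** For every fixed sequence $a_1,a_2,\dots$ in $[-1,1]$ and every $n$,
$$\sum_{t\le n}a_t\Pr(\tau=t)\le 7\theta .$$

The idea is to measure how concentrated the distribution of the counter is. A positive $a_t$ reduces the concentration by an amount proportional to the chance that the counter is zero. Up to small errors, only a negative $a_t$ can restore it.

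**Proof:** Put $\kappa=\theta^2$. For a nonnegative function $\rho$ of finite support on $\{0,1,\dots\}$, define $\hat\rho(k)=\kappa\sum_{l\ge k}(1-\kappa)^{l-k}\rho(l)$. Thus
$$\hat\rho(k)=\kappa\rho(k)+(1-\kappa)\hat\rho(k+1).\tag{2}$$
Let $L(s,r)=s\ln(s/r)$, with $L(0,r)=0$, and let
$$\Phi(\rho)=\sum_{k\ge0}L\big(\rho(k),\hat\rho(k)\big).$$
The function $L$ is homogeneous of degree one, nonincreasing in $r$, and subadditive (this is the log-sum inequality). Since $\sum\hat\rho\le\sum\rho$, we have $\Phi\ge0$.

The second derivative of $f\ln f$ is at least $\kappa$ on $(0,1/\kappa]$. So if $r_1,r_2>0$ and both ratios $f_i=s_i/r_i$ are at most $1/\kappa$, subadditivity improves to
$$L(s_1+s_2,r_1+r_2)\le L(s_1,r_1)+L(s_2,r_2)-\frac\kappa4\min(r_1,r_2)(f_1-f_2)^2.\tag{3}$$

Let $\rho_t(k)$ be the probability that $\tau\ge t$ and round $t$ begins with counter $k$. Put $h_t=\rho_t(0)$, so that $h_t>0$ and $\Pr(\tau=t)=\eta h_t$. Fix $t$, and let $\sigma$ agree with $\rho_t$ except that $\sigma(0)=(1-\eta)h_t$. Put $f(k)=\sigma(k)/\hat\sigma(k)$ for $k$ up to the top of the support. By (2), $f\le1/\kappa$, with equality at the top.

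*The effect of firing.* In passing from $\rho_t$ to $\sigma$ only the term $k=0$ of $\Phi$ changes. By (2), $h_t/\hat\rho_t(0)\ge f(0)$. Hence
$$\Phi(\sigma)-\Phi(\rho_t)\le\eta h_t\ln\frac1{f(0)}.\tag{4}$$

*The effect of counting.* Introduce the artificial values $\sigma(-1)=q\sigma(0)/p$ and $\hat\sigma(-1)=(1-\kappa)\hat\sigma(0)$. Then for all $k\ge0$,
$$\rho_{t+1}(k)=p\,\sigma(k-1)+m\,\sigma(k)+q\,\sigma(k+1),$$
$$\hat\rho_{t+1}(k)\ge p\,\hat\sigma(k-1)+m\,\hat\sigma(k)+q\,\hat\sigma(k+1).$$
The second line is an equality for $k\ge1$, and at $k=0$ its left side is larger by $\kappa q\sigma(0)$.

For each $k$ apply subadditivity twice, first combining the $m$ and $q$ terms. Let $D\ge0$ be the total slack in these first applications. On summing over $k$ we recover $\Phi(\sigma)$, together with the boundary terms $pL(\sigma(-1),\hat\sigma(-1))-qL(\sigma(0),\hat\sigma(0))$. So
$$\Phi(\rho_{t+1})-\Phi(\sigma)\le -D+q\sigma(0)\ln\frac{q}{p(1-\kappa)}\le -D+\sigma(0)\Big(\theta^2-\frac{\theta a_t}{3}\Big).\tag{5}$$
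Here we used $\ln(1+\theta a_t)\ge\theta a_t-\theta^2$ and $-\ln(1-\kappa)\le2\theta^2$.

*The slack pays for the firing.* We claim that the right side of (4) is at most $D+2\eta h_t$. This is clear if $f(0)>1/4$.

Suppose $f(0)\le1/4$, and let $k^*$ be the least $k$ with $f(k)\ge1/2$. For $k<k^*$, equation (2) gives $(1-\kappa)\hat\sigma(k+1)\ge(1-\kappa/2)\hat\sigma(k)$, and hence $\hat\sigma(k)\le(1-\kappa/2)\hat\sigma(k+1)$. Therefore
$$\sum_{k<k^*}\frac1{\hat\sigma(k)}\le\frac{2}{\kappa\hat\sigma(0)}.$$
Since $m,q\ge1/4$ and $f(k^*)-f(0)\ge1/4$, inequality (3) and the Cauchy–Schwarz inequality give
$$D\ge\frac\kappa{16}\sum_{k<k^*}\hat\sigma(k)\big(f(k+1)-f(k)\big)^2\ge\frac\kappa{16}\cdot\frac1{16}\cdot\frac{\kappa\hat\sigma(0)}2=2\eta\hat\sigma(0).$$
The right side of (4) is at most $\eta h_t/f(0)=\eta\hat\sigma(0)/(1-\eta)$, so the claim holds.

Now add (4) and (5). Since $2\eta\le(1-\eta)\theta^2$,
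$$\Phi(\rho_{t+1})-\Phi(\rho_t)\le(1-\eta)h_t\Big(2\theta^2-\frac{\theta a_t}3\Big).$$
Sum over $t\le n$, using $\Phi(\rho_1)=\ln(1/\kappa)\le\theta^{-2}$, $\Phi\ge0$ and $\sum\eta h_t\le1$. We obtain
$$\sum_{t\le n}\eta h_ta_t\le6\theta+\frac{3\eta}{(1-\eta)\theta^3}\le7\theta.\qquad\square$$

This already settles the expected averages in Figure 1. Let $a_t=2/3$ if Y cooperates and $a_t=-1$ if he defects, and let X defect when the machine fires. Before that he earns $\frac95+\frac95a_t$ per round, and afterwards he earns $\frac95-\frac65a_\tau$.

The counter is nonnegative, and before firing it spends at most $1/\eta$ rounds at zero on average. So the expected sum of the $a_t$ read before firing is at least $-1/(\theta\eta)$ at every horizon. By Theorem 1, the expected average over $n$ rounds is at least $\frac95-9\theta-O(1/n)$.

## 4. NEARLY OPTIMAL DEFENSES

Put $e_\lambda=v_\lambda-v$. Call a game *tame* if
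$$e_\lambda(z)-e_\lambda(z')=O(\lambda)\quad\text{as }\lambda\to0$$
whenever $z$ and $z'$ lie in the same strongly connected component of its graph.

Every absorbing game is tame, since its components are single positions. So is every game in which no position can be re-entered after it has been left. So is every game, whatever its graph, with $v_\lambda-v=O(\lambda)$.

In a tame game X needs only two mixed moves in each position, a cautious one and a bold one. For absorbing games the use of such a pair goes back to [KOHL74] and appears in [HANS21]. What is new here is the rule for choosing between them.

**Lemma 1.** Let the game be tame and let $0<\varepsilon\le1$. There are functions $w,u$ of the position with $v-\varepsilon\le w\le v$, numbers $K\ge1$ and $0<\alpha\le\varepsilon$, and mixed moves $x_z,x'_z$, such that for all $z$ and $j$,
$$\Delta w(z,x_z,j)\ge0,\tag{6}$$
$$g(z,x_z,j)+\Delta u(z,x_z,j)-w(z)\ \ge\ \alpha-K\,\Delta w(z,x'_z,j).\tag{7}$$

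**Proof:** Give each component a number in $(0,\varepsilon]$, so that these numbers strictly decrease along edges between components. Obtain $w$ from $v$ by subtracting these numbers, and let $\alpha$ be half the smallest of them.

Choose a base position in each component, and let $\bar z$ be the base for $z$. Let $x_{\lambda,z}$ attain the maximum in (1). Pass to a sequence $\lambda\to0$ along which $x_{\lambda,z}$ tends to some $x_z$ and $(e_\lambda(z)-e_\lambda(\bar z))/\lambda$ tends to some $u(z)$.

Put $s=(1-\lambda)/\lambda$. For every edge from $z$ to $z'$,
$$s\big(v_\lambda(z')-v_\lambda(z)\big)\le s\big(w(z')-w(z)\big)+u(z')-u(z)+o(1).$$
Within a component this holds with equality, and between components the left side minus the right side tends to $-\infty$. So (1) gives
$$g(z,x_{\lambda,z},j)+\Delta u(z,x_{\lambda,z},j)+s\,\Delta w(z,x_{\lambda,z},j)\ge v(z)-o(1).$$
Dividing by $s$ and taking the limit gives (6). In the first two terms we may replace $x_{\lambda,z}$ by $x_z$ at a cost of $o(1)$. Since $v\ge w+2\alpha$, we get (7) with $K=s$ and $x'_z=x_{\lambda,z}$ for any small enough $\lambda$ in the sequence. □

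**Theorem 2.** In every tame finite stochastic game, and in particular in every finite absorbing game, X has for each $\varepsilon>0$ an ε-optimal defense which is a real-time randomized counter machine.

**Proof:** Apply Lemma 1. Let $b(z,j)$ be the right side of (7), let $B\ge1$ bound its absolute value, and choose $\theta\le1/4$ with $7\theta B\le\alpha/2$.

X runs the machine of Section 3 on $a_t=b(z_t,j_t)/B$, where $z_t$ is the position and $j_t$ is Y's move. In a round in which it fires, he plays $x'_{z_t}$ and the counter stays at zero. In every other round he plays $x_{z_t}$. The control needs to remember only the position. We show that this defense guarantees $v(z_1)-2\varepsilon$.

Fix a strategy for Y, and let $N_n$ be the number of firings in the first $n$ rounds. Cut the tournament into epochs, ending an epoch at each firing.

Condition on everything that precedes a given epoch, and consider the imaginary continuation in which X always plays the cautious move. This continuation is independent of the dice used for firing and counting. Since Y does not see those dice, we may couple the real play to agree with it until the next firing, including the position and Y's move in the firing round. Condition on the imaginary continuation as well, and apply Theorem 1. At most $1+N_n$ epochs begin by round $n$, so
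$$E\sum_{\text{firing }t\le n}b(z_t,j_t)\le\frac\alpha2\,(1+EN_n).$$
By the definition of $b$, the firing rounds contribute at least $\frac{\alpha}{2K}(EN_n-1)$ to the expected change in $w$. By (6) the other rounds contribute a nonnegative amount. Thus
$$E\,w(z_{n+1})-w(z_1)\ge\frac\alpha{2K}(EN_n-1).\tag{8}$$

This has two consequences. First, $E\,w(z_n)\ge v(z_1)-2\varepsilon$ for all $n$. Second, since $|w|\le1$, we have $EN_n\le1+4K/\alpha$. So if $Z_t$ is the counter at the start of round $t$, and $H$ is the total number of rounds with $Z_t=0$, then
$$EH\le\frac{1+4K/\alpha}{\eta}.$$

Next put $F_t=u(z_t)-(3B/\theta)Z_t$. When $Z_t>0$, the expected change of the counter given $j_t$ is $\theta b(z_t,j_t)/(3B)$. By (7), the conditional expectation of $g_t+F_{t+1}-F_t$ is then at least $w(z_t)$. When $Z_t=0$ it falls short of $w(z_t)$ by at most a constant $C$. Since $Z_1=0\le Z_{n+1}$, summing gives
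$$\sum_{t\le n}g_t\ \ge\ \sum_{t\le n}w(z_t)-CH-2\max|u|+M_n,\tag{9}$$
where $M_n$ is a martingale with mean zero and bounded increments. Taking expectations proves the first requirement of a guarantee.

For the second, $H$ is finite and $M_n/n\to0$ almost surely. By (6), $w(z_{n+1})+2N_n$ is a submartingale, and it is bounded in $L^1$. Hence $w(z_n)$ converges almost surely. By bounded convergence its limit has expectation at least $v(z_1)-2\varepsilon$. Dividing (9) by $n$ completes the proof. □

Secrecy cannot be dropped from this theorem. In Figure 1, an opponent who saw the head before each round could use the reply described in Section 1.

## 5. THE LIMITS OF A STACK

One might hope to dispense with tameness, perhaps by allowing a full stack and any amount of computation between moves. We now show that this is impossible. Our game is a lopsided version of an example of Bewley and Kohlberg [BEWL78].

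There are four positions, $0$, $1$, $0^*$ and $1^*$. The starred ones are absorbing, and the payoff in each position is its digit. In positions 0 and 1 each player either *waits* or *acts*. Figure 2 gives the next position. Play starts at 0.

| Position | Neither acts | Exactly one acts | Both act |
|---|---|---|---|
| 0 | 0 | 1 with probability 1/20, otherwise 0 | 0\* |
| 1 | 1 | 0 | 1\* |

Figure 2

To find the value, write $\pi=1/20$, $y=v_\lambda(0)$, $y'=1-v_\lambda(1)$ and $d=1-y-y'$. If $d\le0$ then (1) forces $y=y'=0$, which is absurd. So $d>0$, and solving the two matrix games in (1) gives
$$\lambda y(y+2\pi d)=(1-\lambda)\pi^2d^2,\qquad \lambda y'(y'+2d)=(1-\lambda)d^2 .$$
Hence $y=\pi y'$, and $d$ is of order $\sqrt\lambda$. The value is $1/21$ in both positions, and the game is not tame.

**Theorem 3.** In the game of Figure 2, whose value is $1/21$, let X be any randomized pushdown machine and let $\varepsilon>0$. Then Y has a randomized finite-state strategy under which, with probability at least $1-\varepsilon$, X receives only finitely many nonzero payoffs.

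The intuition is that X must act at unpredictable times. His only source of reliably long delays is the stack he builds up while waiting for Y. He needs many delays for each one that Y supplies, and reading a stack uses it up.

**Proof:** Let $0<\beta\le1/2$. In position 1, Y acts with probability $\beta$ in each round. The time spent in position 0 is divided into *bouts*, a bout ending whenever somebody acts. At the start of each bout Y tosses a fair coin. Accordingly he is either *passive*, and waits throughout the bout, or *active*, and acts with probability 1/2 in each round. A passive bout which comes to an end is called a *gap*.

Regard the whole tournament as the computation of one randomized pushdown machine. Its control includes the position and Y's mode, each coin toss is a step of its own, and it halts upon absorption without changing the stack. Steps are labeled with what happens in them, and a gap is an interval of steps beginning with its coin toss. The *weight* of a path is the product of the probabilities of its steps.

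Call a step *rare* if Y acts in it in position 1. Below, $c$ and $C$ denote positive constants which depend on X but not on $\beta$. The set of possible steps does not depend on $\beta$. Rare steps have probability at least $c\beta$, and other steps have probability at least $c$.

*Short gaps are few.* At the start of a bout, let $T$ be the number of rounds X would take to act if Y waited. The bout is a gap of at most $\ell$ steps with probability at most $\frac12\Pr(T\le\ell)$. It ends in $0^*$ with probability at least $\frac12 2^{-\ell}\Pr(T\le\ell)$. Absorption happens only once, so
$$E\,(\text{number of gaps of at most }\ell\text{ steps})\le2^\ell.\tag{10}$$

We use the usual derivation tree of a pushdown computation [HOPC79], whose nodes are the steps. The *span* of a step runs from that step until the stack first becomes lower than it was before the step. If a step writes one or two symbols, the next step is its first child. If it writes two, the step following the span of the first child is its second child. A span thus consists of a node and its descendants. The *type* of a completed span is its initial head together with its final control state.

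Call a head *exposed* if some path starting from it stays within the span of its first step, has no rare step, and contains a whole gap. Fix one such path for each exposed head. It has at most $C$ steps and is followed with probability at least $c$, whatever lies lower in the stack. A given gap arises in this way from at most $C$ visits to exposed heads. So by (10), the number $N$ of steps taken from exposed heads satisfies
$$EN\le C.\tag{11}$$

*Frames.* Let $t$ be a proper descendant of a node $s$ whose span is completed. The span of $s$ consists of a path $J$, then the span of $t$, then a path $I$. We call $(J,I)$ the *frame* between $s$ and $t$. Its weight is the product of the weights of $J$ and $I$, and its type is the pair $(S,T)$ of the types of the two spans. Frames of equal type can be substituted for one another, and so can spans.

The frame is *tight* if it has no rare step, $I$ contains a whole gap, and $s$ is the lowest ancestor of $t$ for which $I$ contains a whole gap. This depends only on $(J,I)$. Let $\Lambda(S,T)$ be the total weight of all possible tight frames of type $(S,T)$.

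We claim that there is a constant $C_0$ such that, if some span of type $U$ contains a rare step, then
$$\Lambda(S,T)\,\Lambda(T,U)\le C_0/\beta.\tag{12}$$
Nesting a tight frame of type $(T,U)$ in one of type $(S,T)$ gives a frame $(J,I)$ of type $(S,U)$ with no rare step. By tightness of the inner frame, the two frames can be recovered from $(J,I)$.

For a fixed $J$, the possible paths $I$ start from the same control state and stack, and stop when the stack first falls below a fixed height. So their total weight is at most 1.

The total weight of the possible paths $J$ is at most the expected number of visits to the head of $U$ before the first rare step, starting from the head of $S$. After any such visit, a rare step occurs within $C$ steps with probability at least $c\beta$. The expected number of visits is therefore at most $C_0/\beta$, which proves (12).

Call a tight frame *cheap* if its type has $\Lambda(S,T)\le\sqrt{C_0/\beta}$. Let $N'$ be the number of occurrences of cheap frames in the tournament. We claim that
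$$EN'\le C/\sqrt\beta.\tag{13}$$
The expected number of occurrences of a given frame of type $(S,T)$ is its weight times a factor $\Gamma(S,T)$ that depends only on the type. This factor is the total weight of the initial paths ending at the head of $S$, multiplied by the total weight of the spans of type $T$.

To bound it, fix one tight frame $(J_0,I_0)$ of this type, independently of $\beta$. Its weight is at least $c$, and $I_0$ contains a gap of at most $C$ steps. A given gap lies in the $I_0$ part of at most $C$ occurrences, for the following reason. There are at most $|I_0|$ choices for the location of $I_0$, and the location determines the stack height before the outer node $s$. Since $I_0$ is nonempty, all steps of the inner span are taken from greater heights. So the last step before $I_0$ taken from the height of $s$ lies in $J_0$, which leaves at most $|J_0|$ choices for $s$.

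Thus (10) gives $\Gamma(S,T)\le C$, and (13) follows.

*Counting the gaps.* Suppose the play arrives at position 1 for the $n$th time, and consider the tree of the computation up to that moment. We show that
$$\text{number of gaps so far}\ \le\ 2N+4N'+8n.\tag{14}$$

Mark the rare steps and the last step. There are at most $n$ marks. Call a node *special* if it is marked, or if it has two children whose spans both contain marks. There are at most $2n$ special nodes. The other nodes whose spans contain marks form at most $2n$ chains, each lying directly above a special node.

Assign each gap to the lowest common ancestor $s$ of its first and last steps. Either $s$ is the first step of the gap, or the gap begins in the span of the first child of $s$ and ends in that of the second. Gaps are disjoint, so a node receives at most one gap of each kind.

If no rare step occurs from $s$ to the end of the gap, then $s$ is taken from an exposed head. This accounts for at most $2N$ gaps. All other gaps are of the second kind, and at most $2n$ of them are assigned to special nodes. Each gap that still remains is assigned to a chain node, and the marks below that node lie in the span of its first child.

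Consider a chain, above the special node $t_0$, on which remaining gaps are assigned to $s_1,\dots,s_k$, listed upward, where $k\ge1$. The computation continues after the span of $t_0$. So this span does not contain the last step and must contain a rare step, and all spans on the chain are completed. Frames between nodes of the chain, or between these and $t_0$, have no rare steps.

Let $t$ be $t_0$ or a chain node, lying strictly below $s_i$. The span of $t$ ends before the gap of $s_i$ ends. Hence the whole gap of $s_{i+1}$ lies after the span of $t$ and within the span of $s_{i+1}$. So there is a tight frame between $t$ and some ancestor no higher than $s_{i+1}$.

Starting at $t_0$ we obtain $\lfloor k/2\rfloor$ consecutive nested tight frames. By (12), of any two consecutive ones at least one is cheap. The chain therefore supplies at least $\lfloor k/4\rfloor\ge(k-3)/4$ cheap frames. Summing over the chains bounds the remaining gaps by $4N'+6n$, which proves (14).

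*Conclusion.* Toss in advance, for each bout, both Y's coin and the coin which decides whether a lone action leads to position 1. By the law of large numbers, about $10n$ passive bouts occur up to the $n$th success of the second coin. So the probability of arriving at position 1 for the $n$th time with fewer than $9n$ gaps tends to zero as $n\to\infty$, uniformly in $\beta$.

Otherwise an $n$th arrival requires $2N+4N'\ge n$, by (14). By (11) and (13) this has probability at most $C/(n\sqrt\beta)$.

Each visit to position 1 ends almost surely, and it ends in $1^*$ with probability at most $\beta$. Take $n=\lceil\beta^{-3/4}\rceil$ and let $\beta\to0$. With probability tending to one there are fewer than $n$ visits to position 1 and none ends in $1^*$. In that event only finitely many payoffs are nonzero. □

Thus the $O(\lambda)$ in the definition of tameness cannot be relaxed to $O(\sqrt\lambda)$. Notice also that, by Theorem 2, no example of this kind can have fewer nonabsorbing positions.

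## 6. COMBINING COOPERATION WITH DEFENSE

Finally we return to nonzero-sum games, calling X and Y players 1 and 2. In a *two-person absorbing game* the moves $(i,j)$ pay $g_k(i,j)$ to player $k$. With probability $p(i,j)$ they also cause absorption, after which player $k$ receives $f_k(i,j)$ in every round. Move sets are finite and payoffs lie in $[0,1]$.

Two strategies form an *ε-equilibrium* if there is an $n_0$ such that, for every $n\ge n_0$, neither player can raise his expected average over $n$ rounds by more than $\varepsilon$. A deviating player may use any strategy at all.

Vrieze and Thuijsman [VRIE89] showed that such equilibria exist, and the division into cases below is theirs. Their players keep to an agreement, monitor each other, and punish violations. Theorem 2 supplies a punishment which a counter machine can carry out.

**Theorem 4.** For every $\varepsilon>0$, every finite two-person absorbing game has an ε-equilibrium in which both strategies are real-time randomized counter machines.

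**Proof:** Assume $\varepsilon\le1$. Let $v_k$ be the value of the zero-sum game in which player $k$ maximizes his own payoff. By Theorem 2 his opponent has a *punishing machine*, which holds $k$'s expected total over any $n$ rounds to $(v_k+\varepsilon)n+C$. Each player will follow a plan until his own *alarm* sounds, and then switch to his punishing machine.

Put $A_k(i,j;c)=p(i,j)(f_k(i,j)-c)$, extended bilinearly in the moves. Each discounted game has a stationary equilibrium $(x_\lambda,y_\lambda)$ [FINK64]. Call its payoffs $r_{k,\lambda}$. Then for every $i$,
$$\lambda\big(g_1(i,y_\lambda)-r_{1,\lambda}\big)+(1-\lambda)A_1(i,y_\lambda;r_{1,\lambda})\le0,\tag{15}$$
with equality on the support of $x_\lambda$. The same holds for player 2.

Take a sequence $\lambda\to0$ along which the supports are constant and $(x_\lambda,y_\lambda,r_{k,\lambda})\to(x,y,r_k)$. Then $r_k\ge v_k$, and
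$$A_1(i,y;r_1)\le0,\qquad A_2(x,j;r_2)\le0\qquad\text{for all }i,j,\tag{16}$$
with equality on those supports.

In each case below we find targets $c_k\ge r_k$ such that, in long tournaments, compliance pays $c_k$ to within $O(\varepsilon)$ and no deviation pays more than $c_k+O(\varepsilon)$. This suffices, since $\varepsilon$ is arbitrary. Rounds of punishment always respect the second bound, because $v_k\le c_k$.

a) $p(x,y)>0$. Take $c_k=r_k$. The players use $x$ and $y$, and both alarms sound after a number of rounds so large that absorption has occurred with probability at least $1-\varepsilon$. By (16), the expected excess of the absorbing payoff over $c_k$ before the alarm is zero under compliance and at most zero for a deviator.

b) $p(x,y)=0$ and $g_k(x,y)\ge r_k$ for both $k$. Take $c_k=g_k(x,y)$. The players use $x$ and $y$. X starts a counter at a large number $H$, keeping its lowest $H$ units in the finite control. After Y plays $j$, X increases the counter with probability $(2+c_2+\varepsilon-g_2(x,j))/4$ and otherwise decreases it. His alarm sounds at zero. Y does likewise.

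Under compliance each counter has drift $\varepsilon/2$, so for large $H$ the chance of any alarm is below $\varepsilon$. Suppose player $k$ deviates. Since the opponent's counter is nonnegative, $k$'s expected earnings before alarm or absorption exceed $c_k+\varepsilon$ per round by at most $2H$ in all. By (16), absorption gives him no expected excess over $c_k$.

c) $p(x,y)=0$ and, say, $g_2(x,y)<r_2$. Average player 2's equalities in (15) with the weights $y$. This gives $A_2(x_\lambda,y;r_{2,\lambda})>0$ for small $\lambda$. So some $i$ in the support of $x_\lambda$ has $p(i,y)>0$ and $A_2(i,y;r_2)\ge0$. Take $c_1=r_1$, for which $A_1(i,y;c_1)=0$, and define $c_2\ge r_2$ by $A_2(i,y;c_2)=0$.

For a small $\delta>0$, X plays $(1-\delta)x+\delta i$ and Y plays $y$. Both alarms sound after $M=\lceil\delta^{-3/2}\rceil$ rounds. X's alarm also sounds as soon as $\delta\sum_tA_2(i,j_t;c_2)$ exceeds $\varepsilon$. Since $M$ is finite, the control can perform this test.

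Under compliance, Kolmogorov's inequality bounds the chance of an early alarm by $M\delta^2/\varepsilon^2$. So as $\delta\to0$, absorption precedes both alarms with probability tending to one, and the expected absorbing payoffs tend to $(c_1,c_2)$. Deviations by X are handled as in (a). If Y deviates, the expected excess of his absorbing payoff over $c_2$ before X's alarm is
$$E\sum_t\big[(1-\delta)A_2(x,j_t;c_2)+\delta A_2(i,j_t;c_2)\big]\le\varepsilon+\delta,$$
by (16) and the test. □

Tameness is only a sufficient condition in Theorem 2. We do not know exactly which stochastic games have nearly optimal counter machine defenses, nor whether a stack ever guarantees more than a counter.

## 7. REFERENCES

- [AMIT89] M. Amitai, *Stochastic Games with Automata*, Master's thesis (in Hebrew), Hebrew University, Jerusalem, 1989.
- [BEWL76] T. Bewley and E. Kohlberg, The Asymptotic Theory of Stochastic Games, *Mathematics of Operations Research*, 1, 1976, pp. 197-208.
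- [BEWL78] T. Bewley and E. Kohlberg, On Stochastic Games with Stationary Optimal Strategies, *Mathematics of Operations Research*, 3, 1978, pp. 104-125.
- [BLAC68] D. Blackwell and T. S. Ferguson, The Big Match, *Annals of Mathematical Statistics*, 39, 1968, pp. 159-163.
- [FINK64] A. M. Fink, Equilibrium in a Stochastic n-Person Game, *Journal of Science of the Hiroshima University, Series A-I*, 28, 1964, pp. 89-93.
- [GILL57] D. Gillette, Stochastic Games with Zero Stop Probabilities, in *Contributions to the Theory of Games III*, Princeton University Press, 1957, pp. 179-187.
- [HANS16] K. A. Hansen, R. Ibsen-Jensen and M. Koucký, The Big Match in Small Space, *Symposium on Algorithmic Game Theory*, 2016.
- [HANS21] K. A. Hansen, R. Ibsen-Jensen and A. Neyman, Absorbing Games with a Clock and Two Bits of Memory, *Games and Economic Behavior*, 128, 2021.
- [HANS23] K. A. Hansen, R. Ibsen-Jensen and A. Neyman, The Big Match with a Clock and a Bit of Memory, *Mathematics of Operations Research*, 48, 2023.
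- [HANS25] K. A. Hansen, R. Ibsen-Jensen and A. Neyman, Stochastic Games with Limited Public Memory, arXiv:2505.02623, 2025.
- [HOPC79] J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley, 1979.
- [KOHL74] E. Kohlberg, Repeated Games with Absorbing States, *Annals of Statistics*, 2, 1974, pp. 724-738.
- [MERT81] J.-F. Mertens and A. Neyman, Stochastic Games, *International Journal of Game Theory*, 10, 1981, pp. 53-66.
- [SHAP53] L. S. Shapley, Stochastic Games, *Proceedings of the National Academy of Sciences*, 39, 1953, pp. 1095-1100.
- [SWAR86] C. Swart and D. Richards, On the Inference of Strategies, Computer Science Report TR-86-16, University of Virginia, 1986.
- [VRIE89] O. J. Vrieze and F. Thuijsman, On Equilibria in Repeated Games with Absorbing States, *International Journal of Game Theory*, 18, 1989, pp. 293-310.
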